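\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\let\epsilon\varepsilon
\let\phi\varphi
\def\E{{\bf E}}
\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\I{{{}^{{s}}}\hskip-2ptI}
\def\He{\operatorname{He}}
\def\clip{\operatorname{clip}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
{\theoremstyle{definition}\newtheorem{remark}{Remark}}

\begin{document}
\title{Almost independent clusters (and the price of stationarity)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clusters of time series are mutually independent exactly when every way of splitting them into two groups gives two independent groups. We ask whether this equivalence, on which independence clustering is built, is stable. Suppose that $k$ clusters form a stationary process, and that every two-way split has sum-information at most $\epsilon$. Must the process be close, in distributional distance, to a stationary process whose clusters are exactly independent? For i.i.d.\ processes, and for processes with a common $\beta$-mixing rate, $\epsilon\to0$ is enough whatever $k$ is. For stationary ergodic processes the necessary and sufficient condition is $\epsilon=o(\log k/\sqrt k)$. More generally, for splits into $r$ groups, the worst-case error on any fixed window of length at least two is shown to be of order $\min\{1,\sqrt\epsilon+\sqrt k\,\epsilon/(r\log(r/\epsilon))\}$. A guarantee that does not deteriorate with $k$ thus requires splits into order $\sqrt k/\log k$ groups, and that many suffice.
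\end{abstract}

\section{Introduction}
Independence clustering, as formulated by Ryabko \cite{R17}, seeks the finest partition of a set of time series into mutually independent clusters. A typical use is to divide a market into segments that can be modelled separately. The algorithms of \cite{R17} search for the partition by splitting sets in two. This works because mutual independence is equivalent to independence across all two-way splits.

On real data no split is exactly independent, and it is suggested in \cite[Section~6]{R17} to tolerate dependence below a threshold. It is then no longer clear what has been learned about the clusters as a whole. One would like to conclude that a separate stationary model for each cluster describes the data well. This leads to the following question.

\smallskip
{\em A stationary process consists of $k$ clusters, and every split of the clusters into two groups has sum-information at most $\epsilon$. How small must $\epsilon$ be to force the process to be close to a stationary process in which these clusters are mutually independent?}
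\smallskip

The chain rule bounds the sum-information of all $k$ clusters by $(k-1)\epsilon$. By Pinsker's inequality, $\epsilon=o(1/k)$ is therefore sufficient, with the product of the marginals as the approximation. That product is, however, the wrong candidate. Let all $k$ series be copies of one i.i.d.\ Bernoulli sequence with parameter $k^{-3/4}$. The splits carry almost no information, and the process is close to the all-zero process, whose components are independent. Yet under the product of the marginals about $k^{1/4}$ of the series equal~1 at each step. A good approximation has to discard rare common events.

For stationary processes, rare events cannot always be discarded. Consider $k$ binary series that are uniformly and independently distributed at each single time. At an ordinary step each 0 turns into a 1 with probability $1/k$, independently, and no 1 turns into a 0. Once in about $\sqrt k$ steps a common crash undoes the accumulated drift. A short window rarely contains a crash, so every split has small sum-information. But a stationary binary series goes up exactly as often as it goes down. Hence, for {\em independent} stationary series, a step at which no series goes up is exactly as likely as a step at which no series goes down. In our process these two probabilities are about $e^{-1/2}$ and $1$. Thus no independent stationary model fits even two consecutive observations. We show that this example is the worst possible.

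\smallskip
\noindent{\bf The main results} concern splits into $r$ groups, with $r$ even. They are expressed through the function
\begin{equation}\label{eq:omega}
 \omega(k,r,\epsilon):=\min\left\{1,\ \sqrt\epsilon+\frac{\sqrt k\,\epsilon}{r\log(r/\epsilon)}\right\},\qquad 0<\epsilon\le1/2 .
\end{equation}
\begin{itemize}
\item If a random $r$-way split has expected sum-information at most $\epsilon$, then on each fixed window the process is within $O(\omega)$ of a stationary process with independent clusters (Theorem~\ref{th:up}).
\item This order is attained for all $k,r,\epsilon$, already by ergodic Markov chains with binary components and on windows of length two (Theorem~\ref{th:low}).
\item Consequently, the answer to the question above is $\epsilon=o(\log k/\sqrt k)$, and a guarantee independent of $k$ holds if and only if $r$ is at least of order $\sqrt k/\log k$ (Corollary~\ref{c:main}).
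\item For i.i.d.\ processes, and under a common mixing rate, two-way splits give a guarantee independent of $k$ (Theorem~\ref{th:mix}).
\end{itemize}

\noindent{\bf Related work.}
Whether {\em exact} independence can be tested under ergodic sampling was left open in \cite{R17}. Yao \cite{Y26} showed that it cannot, and Yao and Zhou \cite{YZ26} traced the obstruction to shared eigenvalues. The present question is of a different kind: it arises even when the distribution is known, and our extremal examples are mixing.

In the absence of a time axis, product structure can often be checked on random splits with no loss in the number of components. The closest result is the analysis of the product test for pure quantum states by Harrow and Montanaro \cite{HM13}, which we use in Lemma~\ref{l:hm}. Related results include direct sum tests \cite{DG19,WYZ24} and the use of random colourings in product state testing \cite{BHN26}. Austin \cite{A20} describes distributions with small total or dual total correlation. Applied to a window of a process, such results give approximations that need not be stationary, and the example above shows that this matters. We are not aware of an earlier bound for stationary approximations other than the one given by the chain rule.

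\smallskip
\noindent{\bf Organization.}
Section~\ref{s:pre} contains the definitions. Section~\ref{s:know} proves three lemmas about a single joint distribution. Section~\ref{s:iid} treats i.i.d.\ and mixing processes. Section~\ref{s:st} treats general stationary processes, starting with the impossibility result and then giving the matching guarantee. Section~\ref{s:ext} lists what remains open.

\section{Set-up and preliminaries}\label{s:pre}
A partition into $k\ge2$ clusters is fixed. The $i$th cluster is regarded as one time series $\x_i=(X^i_1,X^i_2,\dots)$ over a finite alphabet $A_i$, whose letters are the tuples of values of its members. The joint distribution $\rho$ of $\x_1,\dots,\x_k$ is stationary, and $\rho^m$ denotes the distribution of its first $m$ time steps. Window lengths $m$ in the statements below are at least~2.

Logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. In particular, no constant depends on the alphabets, so the results apply to every coordinatewise quantization of real-valued series. The $\ell_1$ norm is denoted $\|\cdot\|$, the Kullback--Leibler divergence $D$, the entropy $H$, and $I(Y_1,\dots,Y_r):=\sum_jH(Y_j)-H(Y_1,\dots,Y_r)$.

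With $w_m:=1/(m(m+1))$, the finite-alphabet forms of the distributional distance \cite{G88} and of the sum-information \cite{R17} are
$$
 d(\rho,\pi):=\sum_{m\ge1}w_m\|\rho^m-\pi^m\|,\qquad
 \I(\y_1,\dots,\y_r):=\sum_{m\ge1}\frac{w_m}{m}\,I(Y^1_{1..m},\dots,Y^r_{1..m}).
$$

\begin{definition}[Distance to independence]
Let $\delta(\rho):=\inf_\pi d(\rho,\pi)$ and $\delta_m(\rho):=\inf_\pi\|\rho^m-\pi^m\|$, where $\pi$ ranges over the stationary distributions under which $\x_1,\dots,\x_k$ are mutually independent.
\end{definition}
Since $\|\rho^m-\pi^m\|$ is non-decreasing in $m$ and at most 2,
\begin{equation}\label{eq:dd}
 \delta_2(\rho)/2\le\delta(\rho)\le\delta_m(\rho)+2/(m+1).
\end{equation}

Call a distribution on $A_i^m$ {\em balanced} if its first $m-1$ symbols have the same distribution as its last $m-1$ symbols. These are exactly the $m$-step marginals of stationary processes, since each of them extends to a stationary Markov chain of order $m-1$. Thus $\delta_m(\rho)$ is the minimum of $\|\rho^m-\bigotimes_i\pi_i\|$ over balanced $\pi_1,\dots,\pi_k$. Mixing a little of the uniform distribution into each $\pi_i$ makes the chains irreducible and aperiodic. Hence the infima do not change if $\pi$ is required to be jointly ergodic.

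\begin{definition}[Splits]
Let $r\ge2$ be even. An {\em $r$-split} is a map $\kappa:\{1,\dots,k\}\to\{1,\dots,r\}$, and its {\em groups} are the (possibly empty) sets $J_j:=\kappa^{-1}(j)$. For a joint distribution $P$ of $k$ random variables, let $P_J$ be its marginal on $J$, and let $P_\kappa:=\bigotimes_jP_{J_j}$. With $\kappa$ chosen uniformly at random, define
$$
 I_r(P):=\E_\kappa D(P\|P_\kappa),\qquad S_r(\rho):=\sum_{m\ge1}\frac{w_m}{m}I_r(\rho^m),
$$
where $\rho^m$ is viewed as the distribution of the $k$ variables $X^i_{1..m}$.
\end{definition}
Thus $S_r(\rho)$ is the expected sum-information of the groups of a random $r$-split. Merging the first $r/2$ groups and the last $r/2$ groups shows that $I_2(P)\le I_r(P)$. Moreover, $I_r(\rho^m)$ is non-decreasing in $m$ and $\sum_{M\ge m}w_M/M\ge1/(4m^2)$, so
\begin{equation}\label{eq:sm}
 I_r(\rho^m)\le4m^2S_r(\rho).
\end{equation}

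\noindent{\bf Standard inequalities.}
The Hellinger distance is given by $\He^2(P,Q):=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It is a metric, it does not increase under channels, its square is convex, and
$$
 \He^2(P,Q)\le\|P-Q\|\le2\He(P,Q),\qquad \He^2(P,Q)\le D(P\|Q).
$$
For products $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$ the quantity $1-\He^2/2$ is multiplicative, which gives
\begin{equation}\label{eq:tens}
 \He^2(P,Q)\le\sum_i\He^2(P_i,Q_i)\le2\He^2(P,Q),
\end{equation}
the second inequality being valid when $\He(P,Q)\le1$. For arbitrary $P,Q$ and any function $g$, the identity $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$ gives
\begin{equation}\label{eq:move}
 \E_Pg-\E_Qg\le2\He(P,Q)\,(\E_Qg^2)^{1/2}+\sum_xg(x)\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .
\end{equation}
Finally, we use the Gibbs variational formula
\begin{equation}\label{eq:dv}
 \log\E_Qe^g=\max_P\{\E_Pg-D(P\|Q)\}.
\end{equation}

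\section{Known distributions}\label{s:know}
Time plays no role in this section: $P$ is the joint distribution of $k$ finite-valued random variables, and a {\em product} is a distribution under which all $k$ are independent. The first lemma is a direct consequence of \cite{HM13}.

\begin{lemma}\label{l:hm}
There is a product $Q$ with $\He^2(P,Q)\lesssim I_2(P)$.
\end{lemma}
\begin{proof}
For a unit vector $\psi\in\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_k}$ and $J\subset\{1,\dots,k\}$, view $\psi$ as a matrix whose rows are indexed by the coordinates in $J$. Let $t_J$ be the sum of the fourth powers of its singular values. By \cite[Theorem~1 and Lemma~2]{HM13}, there are unit vectors $\psi_i\in\mathbb C^{d_i}$ such that
$$
 1-|\langle\psi,\psi_1\otimes\dots\otimes\psi_k\rangle|^2\lesssim1-2^{-k}\sum_Jt_J .
$$
Take $\psi=\sqrt P$, and let $D_J:=D(P\|P_J\otimes P_{J^c})$. The largest singular value is at least $\langle\sqrt P,\sqrt{P_J}\otimes\sqrt{P_{J^c}}\rangle\ge1-D_J/2$, so $t_J\ge1-2D_J$. The right-hand side above is therefore at most $2I_2(P)$. For $Q:=\bigotimes_i|\psi_i|^2$, the quantity $\He^2(P,Q)$ is at most twice the left-hand side.
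\end{proof}

We shall need to move the factors of $Q$ into the sets of balanced distributions. The next lemma shows that only additive statistics can prevent this. (For a general description of the $\ell_1$ distance between products, see \cite{AKVZ26}.)

\begin{definition}[Admissible statistics]
A sum $f(x)=\sum_if_i(x_i)$ is {\em admissible} for a product $Q$ if $\max f_i-\min f_i\le2$ and $\E_Qf_i=0$ for each $i$, and $\sum_i\E_Qf_i^2\le1$.
\end{definition}

\begin{lemma}\label{l:dual}
Let $Q=\bigotimes Q_i$, let $\mathcal C_i$ be a non-empty compact convex set of distributions of the $i$th variable, and let $0<\theta\le1/2$. Suppose that $\sum_i\min_{\pi\in\mathcal C_i}\E_\pi f_i\le\theta$ for every admissible $f$. Then there are $\pi_i\in\mathcal C_i$ with $\|Q-\bigotimes_i\pi_i\|\le3\theta$.
\end{lemma}
\begin{proof}
Let $\Phi_i$ be the minimum of $D(R\|Q_i)+\theta\|R-\pi\|$ over $\pi\in\mathcal C_i$ and over distributions $R$ on the support of $Q_i$, and let it be attained at $(R_i,\pi_i)$. Write the norm as $\max_{|g|\le1}(\E_\pi g-\E_Rg)$. By the minimax theorem and \eqref{eq:dv},
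$$
 \Phi_i=\max_{|g|\le1}\Big\{\theta\min_{\pi\in\mathcal C_i}\E_\pi g-\log\E_{Q_i}e^{\theta g}\Big\}.
$$
The expression in braces is unchanged when a constant is added to $g$. Let $f_i$ be a maximizer minus its $Q_i$-mean, and put $v_i:=\E_Qf_i^2$ and $v:=\sum_i v_i$. We have $|\theta f_i|\le1$. Since $e^y\ge1+y+y^2/3$ on $[-1,1]$ and $\log(1+y)\ge3y/4$ on $[0,1/3]$, it follows that $\log\E_Qe^{\theta f_i}\ge\theta^2v_i/4$. The statistic $\sum_if_i/\max\{1,\sqrt v\}$ is admissible, so
$$
 \sum_i\Phi_i\le\theta^2\big(\max\{1,\sqrt v\}-v/4\big)\le\theta^2 .
$$
Hence $D(\bigotimes R_i\|Q)\le\theta^2$ and $\sum_i\|R_i-\pi_i\|\le\theta$. Pinsker's inequality now gives $\|Q-\bigotimes\pi_i\|\le\sqrt2\,\theta+\theta$.
\end{proof}

Under $Q$ an admissible statistic is of order 1, but under $P$ it may occasionally be as large as $k$. The third lemma controls such deviations. As in the inequality of Hoffmann-J\o rgensen \cite{HJ74}, the starting point is that a very large sum of small terms must be noticeable in several disjoint parts. Here the parts are the groups of a split, and a rare event noticed by most of them costs much information.

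\begin{lemma}\label{l:tail}
There is an absolute $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $I_r(P)\le\epsilon$, let $Q$ be the product from Lemma~\ref{l:hm}, and let $f$ be admissible for $Q$. Then, for every $b>0$,
$$
 \E_P\min\big\{(|f|-5/\sqrt\epsilon)_+,\ b\big\}\lesssim\sqrt\epsilon+\frac{b\,\epsilon}{r\log(r/\epsilon)} .
$$
\end{lemma}
\begin{proof}
Put $g_i:=\sqrt\epsilon f_i$, so that $g_i^2\le4\epsilon$ and $\sum_i\E_Qg_i^2\le\epsilon$. Let $G:=\sum_ig_i$ and $V:=\sum_ig_i^2$. Given a split, let $G_j$ and $V_j$ be the same sums over $i\in J_j$. Define the event $B:=\{|G|>r/4\text{ or }V>r/4\}$. It is enough to show that
\begin{equation}\label{eq:two}
 \E_P\big[(|G|-5)_+\mathbf 1_{B^c}\big]\lesssim\epsilon\qquad\text{and}\qquad P(B)\lesssim\frac{\epsilon}{r\log(r/\epsilon)} .
\end{equation}

{\em Good splits.} Call $\kappa$ good if $D(P\|P_\kappa)\le4\epsilon$. A random split is good with probability at least $3/4$. For a good split, $\He(P_\kappa,Q)\le\He(P_\kappa,P)+\He(P,Q)\lesssim\sqrt\epsilon$, and so $\sum_j\He^2(P_{J_j},Q_{J_j})\lesssim\epsilon$ by \eqref{eq:tens}. If $z_j$ is a function of the variables in $J_j$ with $|z_j|\le1$, then \eqref{eq:move} gives
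$$
 |\E_{P_\kappa}z_j-\E_Qz_j|\le\E_Qz_j^2+2\He^2(P_{J_j},Q_{J_j}).
$$
Applying this to both $z_j$ and $z_j^2$, we obtain, for good $\kappa$,
\begin{equation}\label{eq:tr}
 \sum_j\big(|\E_{P_\kappa}z_j|+\E_{P_\kappa}z_j^2\big)\lesssim\epsilon+\sum_j\big(|\E_Qz_j|+\E_Qz_j^2\big).
\end{equation}
Note also that $\E_QG_j=0$ and $\sum_j\E_QG_j^2=\sum_j\E_QV_j\le\epsilon$.

{\em Moderate deviations.} Let $\clip(y)$ be the point of $[-1,1]$ nearest to $y$, so that $|y-\clip(y)|\le y^2/4$. Put $\bar G:=\sum_j\clip(G_j)$ and $\bar V:=\sum_j\clip(V_j)$. Let $\kappa$ be good, and let $Z=\sum_j z_j$ be any of the sums $\bar G$, $-\bar G$, $\bar V$. In each case the right-hand side of \eqref{eq:tr} is $O(\epsilon)$. The $z_j$ are independent under $P_\kappa$, and $e^y\le1+y+y^2$ on $[-1,1]$. Hence $\E_{P_\kappa}(e^Z-Z)\le1+O(\epsilon)$. Since $e^{(y-1)_+}\le e^y-y$ for all real $y$, formula \eqref{eq:dv} gives
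\begin{equation}\label{eq:z}
 \E_P(Z-1)_+\le D(P\|P_\kappa)+\log\E_{P_\kappa}(e^Z-Z)\lesssim\epsilon .
\end{equation}

Now fix an outcome outside $B$, and let $\kappa$ be random. Then
$$
 \E_\kappa\sum_jG_j^2\le V+\frac{G^2}r\le V+\frac{|G|}4,\qquad
 \E_\kappa\sum_jV_j^2\le4\epsilon V+\frac{V^2}r\le\frac V2 .
$$
By Markov's inequality, with probability at least $1/4$ the split is good and neither sum exceeds four times its bound. In that case $|G-\bar G|\le V+|G|/4$ and $V-\bar V\le V/2$. This gives $|G|\le2|\bar G|+3\bar V$. Therefore, at every outcome,
$$
 \tfrac14(|G|-5)_+\mathbf 1_{B^c}\le\E_\kappa\Big[\mathbf 1_{\kappa\text{ good}}\big(2(|\bar G|-1)_++3(\bar V-1)_+\big)\Big].
$$
Taking $\E_P$ and using \eqref{eq:z} proves the first bound in \eqref{eq:two}.

{\em Large deviations.} Call group $j$ {\em abnormal} if $|G_j|\ge1/8$ or $V_j\ge1/512$, and normal otherwise. Let $E_\kappa$ be the event that at least $q:=r/2+1$ groups are abnormal.

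Fix an outcome in $B$, and let $\kappa$ be random. If $V\ge r/256$, then $V_j$ has mean $V/r\ge1/256$ and variance at most $4\epsilon V/r$. By Chebyshev's inequality, group $j$ is normal with probability at most $4096\epsilon\le1/4$. If $V<r/256$, then $|G|>r/4$. In this case $G_j$ has mean $G/r$ and variance at most $V/r<1/256$, so group $j$ is normal with probability at most $64/256=1/4$. In both cases, by Markov's inequality, fewer than $r/2$ groups are normal with probability at least $1/2$. So with probability at least $1/4$ the split is good and $E_\kappa$ occurs. Consequently,
$$
 P(B)\le4\max_{\kappa\text{ good}}P(E_\kappa).
$$

Fix a good $\kappa$. Under $Q$ the expected number of abnormal groups is at most $(64+512)\epsilon$. By \eqref{eq:tr}, under $P_\kappa$ it is at most $u:=C\epsilon$ for an absolute $C$, and we may assume $u\le\sqrt\epsilon$. The groups are independent under $P_\kappa$, so $P_\kappa(E_\kappa)\le u^q/q!$. Apply \eqref{eq:dv} to $L\mathbf 1_{E_\kappa}$, where $L:=\log(q!/u^{q-1})$:
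$$
 L\,P(E_\kappa)\le4\epsilon+\log\big(1+e^Lu^q/q!\big)\le4\epsilon+u .
$$
Finally, $L\ge\frac q2\log q+\frac r4\log\frac1\epsilon\ge\frac r8\log\frac r\epsilon$. This proves the second bound in \eqref{eq:two}.
\end{proof}

\section{I.I.D.\ and mixing sampling}\label{s:iid}
When the process forgets its past at a known rate, two-way splits suffice and the number of clusters is irrelevant. Let $\beta(\tau)$ be the supremum, over pairs of finite time windows with at least $\tau$ steps between them, of the $\ell_1$ distance between their joint distribution under $\rho$ and the product of their distributions. Up to normalization and indexing, this is the $\beta$-mixing coefficient of the joint process. For i.i.d.\ processes $\beta(0)=0$.

\begin{theorem}\label{th:mix}
For every stationary $\rho$ and all $m\ge2$, $\tau\ge0$,
$$
 \delta_m(\rho)\lesssim(2m+\tau)\sqrt{S_2(\rho)}+\sqrt{\beta(\tau)} .
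$$
In particular, on any class of processes for which $\beta(\tau)\to0$ uniformly, $S_2(\rho)\to0$ implies $\delta(\rho)\to0$, uniformly in $k$.
\end{theorem}
\begin{proof}
Let $M:=2m+\tau$. By Lemma~\ref{l:hm} and \eqref{eq:sm}, there is a product $Q=\bigotimes Q_i$ with $\alpha:=\He(\rho^M,Q)\lesssim M\sqrt{S_2(\rho)}$. Call the first $m-1$ and the last $m-1$ time steps the two {\em ends} of the window.

Define $Q'_i$ as follows. Draw the two ends independently, both from the distribution of the first end under $Q_i$. Then fill in the middle using its conditional distribution under $Q_i$ given the ends (arbitrarily, where this is undefined). Let $Q':=\bigotimes Q_i'$. By stationarity and the triangle inequality, the distributions of the pair of ends under $Q$ and under $Q'$ are within Hellinger distance $\alpha+\sqrt{\beta(\tau)}+2\alpha$. The middle is generated by the same channel in both cases, so
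$$
 \He(\rho^M,Q')\le\gamma:=4\alpha+\sqrt{\beta(\tau)} .
$$
We may assume $\gamma\le1/2$, since $\delta_m\le2$.

For $t=1,\dots,M-m+1$, let $R^t=\bigotimes_i R^t_i$ be the marginal of $Q'$ on the times $t,\dots,t+m-1$. Each $R^t$ is within Hellinger distance $\gamma$ of $\rho^m$. Hence $\sum_i\He^2(R_i^t,R_i^1)\le8\gamma^2$ by \eqref{eq:tens}. Let $\pi_i$ be the average of $R_i^t$ over $t$. It is balanced: the difference between its two $(m-1)$-step marginals telescopes to a multiple of the difference between the distributions of the two ends under $Q_i'$, which is zero. By convexity and \eqref{eq:tens}, $\He^2(\bigotimes\pi_i,R^1)\le8\gamma^2$. Thus $\delta_m(\rho)\le2(1+\sqrt8)\gamma$. The last statement follows from \eqref{eq:dd}.
\end{proof}

\section{Stationary sampling}\label{s:st}
Without a mixing rate the two ends of a window cannot be decoupled. The product that approximates a window may then drift, and the issue is how much drift rare common events can undo.

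The heuristic is the following. The drifting quantity is a sum of $k$ bounded, nearly independent terms, so it mostly stays in an interval of length about $\sqrt k$. One crash can therefore undo about $\sqrt k$ units of drift. Crashes of frequency $p$ cost an $r$-split about $rp\log(1/p)$ of information. So $p$ is at most about $\epsilon/(r\log(r/\epsilon))$, and the drift per step is at most about $\sqrt k\,p$. This is the second term in \eqref{eq:omega}.

\subsection{Preliminaries: potentials}
The drifting quantity is supplied by the next lemma. It is the usual shortest-path construction of a potential, known in ergodic optimization as a sub-action (see \cite{J19}).

\begin{lemma}\label{l:pot}
Let $A$ be finite, let $g:A^m\to\mathbb R$ satisfy $\max g-\min g\le2$, and let $c$ be the minimum of $\E_\pi g$ over balanced $\pi$. There is a function $F:A^{m-1}\to[-2m,0]$ such that
$$
 F(a_{2..m})\le F(a_{1..m-1})+g(a_{1..m})-c\qquad\text{for all }a\in A^m .
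$$
\end{lemma}
\begin{proof}
For a word $z$ of length at least $m-1$, let its cost be the sum of $g-c$ over all its windows of length $m$. Let $F(y)$ be the infimum of the costs of the words that end in $y$. The word $y$ itself shows that $F(y)\le0$, and appending a letter gives the displayed inequality.

For the lower bound, read $z$ cyclically. The empirical distribution of its cyclic windows is balanced, so the sum of $g-c$ over them is non-negative. There are $m-1$ additional windows, and each contributes at most 2. Hence the cost of $z$ is at least $-2(m-1)$.
\end{proof}

We shall truncate the potential by means of a Gaussian weight. This weight is nearly uncorrelated with admissible statistics, because it is even.

\begin{lemma}\label{l:cov}
Let $(f_i,Y_i)$, $i=1,\dots,k$, be independent pairs of random variables with $\E f_i=\E Y_i=0$, $\sum_i\E f_i^2\le1$ and $|Y_i|\le1/s$, where $s\ge\sqrt k$. Then $f:=\sum_i f_i$ and $Y:=\sum_i Y_i$ satisfy
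$$
 \E e^{-Y^2/2}\ge1/2,\qquad \big|\E\big[fe^{-Y^2/2}\big]\big|\le1/s .
$$
\end{lemma}
\begin{proof}
The first bound follows from $\E Y^2\le1$. For the second, fix a real $t$. By independence,
$$
 \E[f_i\cos tY]=\E[f_i(\cos tY_i-1)]\,\E\cos t(Y-Y_i)-\E[f_i\sin tY_i]\,\E\sin t(Y-Y_i).
$$
The addition formula for the sine and $\E Y_j=0$ give $|\E\sin t(Y-Y_i)|\le\sum_j|\E\sin tY_j|\le k|t|^3/(6s^3)$. Since $\sum_i\E|f_i|\le\sqrt k$, we get
$$
 |\E[f\cos tY]|\le\sqrt k\Big(\frac{t^2}{2s^2}+\frac{kt^4}{6s^4}\Big)\le\frac1s\Big(\frac{t^2}2+\frac{t^4}6\Big).
$$
It remains to average over a standard normal $t$.
\end{proof}

\subsection{Impossibility results}
We now make the example from the introduction precise. The crashes must be arranged so that the state at a single time remains exactly uniform. Otherwise the number of ones in each group could reveal the time since the last crash, and the groups would be noticeably dependent.

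\begin{theorem}\label{th:low}
For every $k\ge2$, even $r\ge2$ and $0<\epsilon\le1/2$, there is a stationary irreducible aperiodic Markov chain $\rho$ on $\{0,1\}^k$ such that every $r$-split has sum-information at most $\epsilon$, while $\delta_2(\rho)\gtrsim\omega(k,r,\epsilon)$.
\end{theorem}
\begin{proof}
We give one example for each of the two terms in \eqref{eq:omega}.

For the first, take an i.i.d.\ process in which $X^1_t$ and $X^2_t$ are fair bits with correlation $\sqrt\epsilon$, and the other coordinates are independent fair bits. The mutual information of the two bits is at most the corresponding $\chi^2$ divergence, which is $\epsilon$. So every split has sum-information at most $\epsilon$. The pair is at $\ell_1$ distance $\sqrt\epsilon$ from the product of its marginals, and hence at distance at least $\sqrt\epsilon/3$ from every product. This settles the case $k<32$, in which $\omega\lesssim\sqrt\epsilon$.

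Now let $k\ge32$, and put
$$
 \eta:=\frac{\epsilon}{10\,r\log(r/\epsilon)},\qquad a:=\min\{1,\sqrt k\,\eta\}.
$$
It is enough to construct an example with $\delta_2\ge a/8$.

{\em The chain.} Let $\mu$ be the uniform distribution on $\{0,1\}^k$. Let $\Pi$ be the transition kernel that turns each 0 into a 1 independently with probability $a/k$, and leaves each 1 unchanged. Then $\chi^2(\mu\Pi\|\mu)=(1+a^2/k^2)^k-1\le2a^2/k$, so
$$
 0<p:=\tfrac12\|\mu\Pi-\mu\|\le a/\sqrt{2k}\le\eta .
$$
From a state $x$, propose $y\sim\Pi(x,\cdot)$, and accept it with probability $\min\{1,\mu(y)/\mu\Pi(y)\}$. If it is rejected, declare a {\em crash} and draw the next state from $\nu:=(\mu-\mu\Pi)_+/p$. This is the maximal coupling of $\mu\Pi$ and $\mu$. Since $\min\{\mu,\mu\Pi\}+p\nu=\mu$, the distribution $\mu$ is stationary, and in the stationary chain each step is a crash with probability $p$.

All states are recurrent, because $\mu$ has full support. The all-ones state can be reached in one step from every state, including itself. So the chain is irreducible and aperiodic.

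{\em The splits.} Consider a window of length $m$, and let $Z\in\{0,1\}^{m-1}$ record its crashes. For $z\in\{0,1\}^{m-1}$, let $Q_z$ be the distribution of the path that starts from $\mu$, moves according to $\Pi$ where $z$ has a 0, and is redrawn from $\mu$ where $z$ has a 1. The $k$ series are independent under $Q_z$. Since $\nu\le\mu/p$, the joint probability of a path $x$ and a crash pattern $z$ is at most $Q_z(x)p^{-|z|}$, where $|z|$ is the number of crashes. Writing $P_z$ for the distribution of the path given $Z=z$, we obtain
$$
 \E D(P_Z\|Q_Z)\le H(Z)+(m-1)p\log(1/p).
$$
This bounds the conditional mutual information of the $r$ groups of any split given $Z$, because the product of the marginals minimizes the divergence among products. Removing the conditioning adds at most $(r-1)H(Z)$. Also $H(Z)\le(m-1)p\log(e/p)$. Hence the mutual information of the groups on the window is at most $(r+1)(m-1)p\log(e/p)$, and their sum-information is at most
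$$
 (r+1)\,\eta\log(e/\eta)\le\tfrac32r\,\eta\cdot6\log(r/\epsilon)\le\epsilon .
$$
Here we used $\log(r/\epsilon)\ge1$.

{\em The distance.} Let $E_\uparrow$ be the event that no series goes from 0 to 1 between times 1 and 2, and $E_\downarrow$ the event that none goes from 1 to 0. For a stationary binary series the two transitions are equally likely. So $\pi(E_\uparrow)=\pi(E_\downarrow)$ whenever $\pi$ is stationary with independent components. On the other hand,
$$
 \rho(E_\downarrow)\ge1-p,\qquad\rho(E_\uparrow)\le p+\Big(1-\frac a{2k}\Big)^k\le p+1-\frac{3a}8 .
$$
Since $p\le a/8$, it follows that $\|\rho^2-\pi^2\|\ge\rho(E_\downarrow)-\rho(E_\uparrow)\ge a/8$.
\end{proof}

\begin{remark}[\bf The role of stationarity]
Until its first crash, the chain coincides with the chain that starts from $\mu$ and moves according to $\Pi$. The components of the latter are independent. So, on windows of length $m$, our process is within $2(m-1)p\le2m/\sqrt k$ of a process with independent clusters. What is impossible is to make that process stationary.
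\end{remark}

\subsection{The matching guarantee}
\begin{theorem}\label{th:up}
Let $\rho$ be stationary, let $r\ge2$ be even, and let $S_r(\rho)\le\epsilon$, where $0<\epsilon\le1/2$. Then
$$
 \delta_m(\rho)\lesssim m^4\,\omega(k,r,\epsilon)\quad\text{for all }m\ge2,\qquad\text{and}\qquad\delta(\rho)\lesssim\omega(k,r,\epsilon)^{1/5}.
$$
\end{theorem}
\begin{proof}
The main step is the following statement about one window: for $0<\epsilon\le1/2$,
\begin{equation}\label{eq:win}
 I_r(\rho^m)\le\epsilon\quad\Longrightarrow\quad\delta_m(\rho)\lesssim m\,\omega(k,r,\epsilon).
\end{equation}
Write $P:=\rho^m$ and $\omega:=\omega(k,r,\epsilon)$. We may assume $\epsilon\le\epsilon_0$ and $\omega<1$, since otherwise \eqref{eq:win} is trivial. Let $Q$ be the product from Lemma~\ref{l:hm}, so that $\He(P,Q)\lesssim\sqrt\epsilon$. Let $f=\sum_if_i$ be admissible for $Q$, and let $c_i$ be the minimum of $\E_\pi f_i$ over balanced $\pi$. We claim that
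\begin{equation}\label{eq:c}
 c:=\min\Big\{1,\sum_ic_i\Big\}\lesssim m\,\omega .
\end{equation}
To prove this we may assume $c>0$.

{\em The drift under $P$.} Let $F_i$ be the potential that Lemma~\ref{l:pot} gives for $f_i$. Put $s:=\max\{\sqrt k,1/\sqrt\epsilon\}$ and $\sigma:=2ms$, and define
$$
 Y:=\frac1\sigma\sum_i\big(F_i(X^i_{1..m-1})-e_i\big),\qquad
 Y':=\frac1\sigma\sum_i\big(F_i(X^i_{2..m})-e_i\big),
$$
where $e_i:=\E_QF_i(X^i_{1..m-1})$. At every outcome, $Y'\le Y+(f-c)/\sigma$.

Let $\phi(y):=\int_0^ye^{-t^2/2}dt$. This function is increasing, satisfies $|\phi'|\le1$ and $|\phi''|\le1$, and its range has length less than 3. Put
$$
 \Psi:=\sigma\Big(\phi\big(Y+(f-c)/\sigma\big)-\phi(Y)\Big).
$$
Because $\rho$ is stationary, $Y$ and $Y'$ have the same distribution under $P$. Therefore
\begin{equation}\label{eq:p}
 \E_P\Psi\ge\sigma\,\E_P\big(\phi(Y')-\phi(Y)\big)=0 .
\end{equation}

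{\em The drift under $Q$.} By Taylor's formula, $\Psi\le(f-c)e^{-Y^2/2}+(f-c)^2/(2\sigma)$. We have $\E_Q(f-c)^2\le2$, and Lemma~\ref{l:cov} applies to $f$ and $Y$ under $Q$. Hence
\begin{equation}\label{eq:q}
 \E_Q\Psi\le\frac1s-\frac c2+\frac1\sigma\le2\sqrt\epsilon-\frac c2 .
\end{equation}

{\em Comparison.} Since $|\Psi|\le|f-c|$, we have $\E_Q\Psi^2\le2$. Since $c>0$, we also have
$$
 \Psi\le\min\{|f|,3\sigma\}\le5/\sqrt\epsilon+T,\qquad\text{where }T:=\min\{(|f|-5/\sqrt\epsilon)_+,\ 3\sigma\}.
$$
Apply \eqref{eq:move} to $\Psi$, bounding $(\sqrt P-\sqrt Q)^2$ by $P+Q$ in the term that contains $T$:
$$
 \E_P\Psi-\E_Q\Psi\le2\sqrt2\,\He(P,Q)+\frac5{\sqrt\epsilon}\He^2(P,Q)+\E_QT+\E_PT .
$$
The first two terms are $O(\sqrt\epsilon)$. So is the third, because $T\le\sqrt\epsilon f^2$. By Lemma~\ref{l:tail} and the choice of $\sigma$,
$$
 \E_PT\lesssim\sqrt\epsilon+\frac{\sigma\epsilon}{r\log(r/\epsilon)}\lesssim m\,\omega .
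$$
Together with \eqref{eq:p} and \eqref{eq:q}, this proves \eqref{eq:c}.

{\em Conclusion.} Let $\theta:=Cm\omega$, where $C$ is the constant in \eqref{eq:c}. If $\theta>1/2$, then \eqref{eq:win} is trivial. Otherwise \eqref{eq:c} says that $\sum_ic_i\le\theta$ for every admissible $f$. Lemma~\ref{l:dual} then gives balanced $\pi_i$ with $\|Q-\bigotimes\pi_i\|\le3\theta$. As $\|P-Q\|\lesssim\sqrt\epsilon$, this proves \eqref{eq:win}.

Now assume $S_r(\rho)\le\epsilon$. By \eqref{eq:sm}, $I_r(\rho^m)\le\epsilon':=4m^2\epsilon$. If $\epsilon'>1/2$, then $m\,\omega(k,r,\epsilon)\ge m\sqrt\epsilon>1/3$, and the first bound of the theorem is trivial. Otherwise $\log(r/\epsilon)=\log(r/\epsilon')+\log(4m^2)\lesssim m\log(r/\epsilon')$. Hence $\omega(k,r,\epsilon')\lesssim m^3\omega(k,r,\epsilon)$, and the first bound follows from \eqref{eq:win}. The second follows from \eqref{eq:dd} with $m=\lceil2\,\omega(k,r,\epsilon)^{-1/5}\rceil$.
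\end{proof}

Let $\Delta(k,r,\epsilon)$ be the supremum of $\delta(\rho)$ over all finite alphabets and all stationary ergodic $\rho$ with $k$ clusters and $S_r(\rho)\le\epsilon$. By Theorems~\ref{th:low} and~\ref{th:up} and by \eqref{eq:dd},
\begin{equation}\label{eq:both}
 \omega(k,r,\epsilon)\lesssim\Delta(k,r,\epsilon)\lesssim\omega(k,r,\epsilon)^{1/5}.
\end{equation}
The same bounds hold if every $r$-split, rather than the average one, is required to have sum-information at most $\epsilon$.

\begin{corollary}\label{c:main}
(i) For a sequence $\epsilon_k\in(0,1/2]$, we have $\Delta(k,2,\epsilon_k)\to0$ as $k\to\infty$ if and only if $\epsilon_k=o(\log k/\sqrt k)$.

(ii) For a sequence of even numbers $r_k\ge2$, we have $\sup_k\Delta(k,r_k,\epsilon)\to0$ as $\epsilon\to0$ if and only if $r_k=\Omega(\sqrt k/\log k)$.
\end{corollary}
\begin{proof}
By \eqref{eq:both}, we may replace $\Delta$ by $\omega$. For (i), note that $\omega$ is non-decreasing in $\epsilon$, and that $\omega(k,2,a\log k/\sqrt k)\to\min\{1,a\}$ for each fixed $a>0$.

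For (ii), the condition on $r_k$ is equivalent to the boundedness of $\sqrt k/(r_k\log r_k)$. If this ratio is at most $C$, then $\omega\le\sqrt\epsilon+C\epsilon$ for all $k$. If it is unbounded, then $\sup_k\omega=1$ for every $\epsilon$, because $\log(r_k/\epsilon)/\log r_k$ is bounded for fixed $\epsilon$.
\end{proof}

\begin{remark}[\bf Checking the hypothesis from a sample]
For $r=2$ a few splits are enough. The sum-information $g(J)$ between the clusters in $J$ and the remaining ones is non-negative, symmetric and submodular. Therefore
$$
 g(J\triangle J')\le g(J\setminus J')+g(J'\setminus J)\le g(J)+g(J').
$$
If $J^*$ maximizes $g$, then $g(J)+g(J\triangle J^*)\ge g(J^*)$ for all $J$. So at least half of all $J$ have $g(J)\ge g(J^*)/2$. Twice the largest value of $g$ on $l$ random splits is thus an upper bound on $S_2(\rho)$ with probability at least $1-2^{-l}$. Under ergodic sampling these $l$ values are estimated consistently by the empirical sum-information \cite[Lemma~2]{R17}.
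\end{remark}

\section{Generalizations, future work}\label{s:ext}
The dependence of the worst-case error on $k$, $r$ and $\epsilon$ has been determined for every fixed window, and with it the threshold for the distributional distance. Several finer questions are left open.

\smallskip
\noindent{\bf Long windows.}
The factor $m^4$ and the exponent $1/5$ in Theorem~\ref{th:up} are not claimed to be optimal. The exact order of $\Delta$ below the threshold is unknown, and may depend on the weights $w_m$.

\smallskip
\noindent{\bf Between mixing and ergodicity.}
Theorem~\ref{th:mix} removes the dependence on $k$ under a fixed mixing rate. Each chain in Theorem~\ref{th:low} is mixing, so the rates of these chains must deteriorate as $k$ grows. It would be interesting to find the threshold as a function of both $k$ and the mixing time.

\smallskip
\noindent{\bf Algorithms.}
Here the partition was given. Finding a partition into $k$ clusters that approximately minimizes $\delta$ is a separate problem. So is computing the approximating process efficiently, since our construction starts from the whole joint distribution of a window.

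\begin{thebibliography}{99}
\bibitem{A20} T.~Austin. Multi-variate correlation and mixtures of product measures. {\em Kybernetika} 56, 2020. arXiv:1809.10272.
\bibitem{AKVZ26} A.~Avital, A.~Kontorovich, R.~Vershynin and G.~Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.
\bibitem{BHN26} Z.~Bao, J.~Helsen and T.~Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979, 2026.
\bibitem{DG19} I.~Dinur and K.~Golubev. Direct sum testing: the general case. arXiv:1904.12747, 2019.
\bibitem{G88} R.~M.~Gray. {\em Probability, Random Processes, and Ergodic Properties}. Springer, 1988.
\bibitem{HM13} A.~W.~Harrow and A.~Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. {\em Journal of the ACM} 60(1), 2013. arXiv:1001.0017.
\bibitem{HJ74} J.~Hoffmann-J\o rgensen. Sums of independent Banach space valued random variables. {\em Studia Mathematica} 52, 1974.
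\bibitem{J19} O.~Jenkinson. Ergodic optimization in dynamical systems. {\em Ergodic Theory and Dynamical Systems} 39, 2019.
\bibitem{R17} D.~Ryabko. Independence clustering (without a matrix). arXiv:1703.06700, 2017.
\bibitem{WYZ24} A.~Westover, E.~Yu and K.~Zheng. New direct sum tests. arXiv:2409.10464, 2024.
\bibitem{Y26} S.~Yao. Independence is not always consistently testable. arXiv:2608.07860, 2026.
\bibitem{YZ26} S.~Yao and Y.~Zhou. A spectral boundary for independence learnability. arXiv:2610.38999, 2026.
\end{thebibliography}

\end{document}
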